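# Coverage Adjusted Entropy Estimation from Dependent Data: Optimal Rates and Exact Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vu, Yu and Kass proved that the coverage adjusted entropy estimator of Chao and Shen has error $O_P(1/\log n)$ when the observations are independent and the entropy variance is finite. We remove the independence assumption. For every bound on the strong mixing coefficients $\alpha(k)$ of a stationary sequence, and every $q>1$, we determine the minimax rate of entropy estimation under a $q$th moment bound on the log-likelihood. The coverage adjusted estimator attains this rate without tuning. Under finite entropy variance, its mean absolute error is $o(1/\log n)$ as soon as $\alpha(k)=O(1/\log^2k)$, and under any slower mixing bound no estimator can guarantee even $O_P(1/\log n)$. The error is $o(1/\log n)$ almost surely if $\sum_k\alpha(k)(\log k)/k<\infty$, and this condition is also sharp. Finally, we replace finite entropy variance by a tail condition that is necessary and sufficient. The main tool is a bound on the bias of the plug-in estimator that is linear in $\alpha$ and does not involve the number of possible words.

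## 1 Introduction

Information-theoretic analyses of a spike train commonly cut the recording into "words" $X_1,\dots,X_n$ and estimate the entropy

$$H:=-\sum_x p_x\log p_x \tag{1}$$

of their common distribution $P=(p_x)$. (Logarithms are natural throughout.) The set of possible words may be infinite, and many of them are never seen. The coverage adjusted estimator of Chao and Shen [3] was designed for this situation. The main theorem of Vu, Yu and Kass [14] states that its error is $O_P(1/\log n)$ if the words are independent and identically distributed (i.i.d.) and $\sum_xp_x(\log p_x)^2<\infty$.

Successive words in a recording are dependent. The authors of [14] found that the estimator behaves well in simulations with dependence. They remarked that its rate should depend on mixing conditions, but did not determine how.

Here we answer that question for every strong mixing rate, with lower bounds that apply to all estimators. Mixing coefficients that decay only like $1/\log^2k$ turn out to be enough for the conclusion of [14], and nothing slower is enough. We also strengthen that conclusion to $o(1/\log n)$ in mean and, under a slightly stronger sharp condition, almost surely. Lastly, we identify exactly the distributions for which the rate $O_P(1/\log n)$ holds. Section 2 reviews the estimator and earlier work. Section 3 states the results, and Appendix A proves them.

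## 2 Background

Let $n_x$ count the occurrences of $x$ in the sample, and let $\hat P=(\hat p_x)$ with $\hat p_x=n_x/n$. The *plug-in* estimator is $\hat H:=-\sum_x\hat p_x\log\hat p_x$. The *coverage adjusted* estimator is

$$\tilde H:=-\sum_{x:n_x>0}\frac{\tilde p_x\log\tilde p_x}{1-(1-\tilde p_x)^n},\qquad \tilde p_x:=\hat C\hat p_x. \tag{2}$$

Chao and Shen take $\hat C$ to be the Good–Turing coverage estimate $1-f_1/n$, where $f_1$ is the number of words seen exactly once. This leaves (2) undefined when $f_1=n$, so the simulations in [14] use $1-f_1/(n+1)$. We allow any statistic with

$$\max\{1-f_1/n,\ 1/(n+1)\}\le\hat C\le1. \tag{3}$$

This includes the second version, and the first wherever it is defined.

For i.i.d. data on a large finite alphabet, the minimax rate was found by Jiao *et al.* [10] and by Wu and Yang [15]. On an infinite alphabet, Antos and Kontoyiannis [2] showed that finite entropy alone guarantees no rate. Wyner and Foster [16] identified $1/\log n$ as the first-order optimal rate under finite entropy variance. The closest later result is due to Cohen, Kontorovich, Koolyk and Wolfer [4]. For i.i.d. data with $\sum_xp_x|\log p_x|^q\le M$, $q>1$, they proved

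$$\mathbb E|\hat H-H|\le\frac{1+\log n}{\sqrt n}+\frac{2^{q-1}M}{(\log n)^{q-1}}, \tag{4}$$

together with a minimax lower bound of the order of the second term for a suitable $M$. Hashino and Tsukuda [9] recently found the exact asymptotic bias of $\hat H$ for power laws, again under independence.

Work on dependent data has addressed different settings. Han *et al.* [8] study the entropy rate of finite Markov chains. Dębowski [5] proves consistency of plug-in entropy rate estimates on finite alphabets. Santana and Ferreira [13] give concentration bounds for empirical entropy in a class of chains with unbounded memory. Nakul, Muthukumar and Pananjady [12] estimate Good–Turing type masses under exponential strong mixing, using lags at which the mixing coefficient is a negative power of $n$. We know of no earlier minimax rate for (1) under a log-likelihood moment bound and general mixing.

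## 3 Theory

The error of $\tilde H$ consists of the adjustment $\tilde H-\hat H$ and the error of the plug-in. Section 3.1 bounds the first and Section 3.2 treats the second. Section 3.3 gives the resulting rates and their converses.

From now on $(X_i)_{i\in\mathbb Z}$ is a strictly stationary sequence in a countably infinite set, with marginal $P$ and $H<\infty$. Sums over $x$ run over the support of $P$, which may be finite. The strong mixing coefficients are

$$\alpha(k):=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\big\}.$$

They are non-increasing in $k\ge1$ and vanish for i.i.d. data. Write $L=\log n$, $\ell(x)=\log(1/p_x)$ and $\ell_i=\ell(X_i)$, so that $H=\mathbb E\ell_1$. Put

$$G(t):=\mathbb P(\ell_1>t),\qquad \hat G(t):=\frac1n\sum_{i=1}^n1\{\ell_i>t\},\qquad \tau(t):=\mathbb E[\ell_11\{\ell_1>t\}].$$

The letter $K$ denotes absolute constants, and $c_q,K_q$ denote positive constants depending only on $q$.

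### 3.1 The Size of the Coverage Adjustment

The proof in [14] relies on concentration of $\hat C$, which uses independence. We use instead an inequality that holds for every sample. Let $d:=|\{x:n_x>0\}|/n$. At most $e^s$ words have $\ell(x)\le s$, so

$$1-\hat C\le d\le\hat G(s)+e^s/n\qquad(s\ge0). \tag{5}$$

**Proposition 1.** *For every sample,*

$$-dL\le\tilde H-\hat H\le d\left[1+\frac{\hat C}{e^{\hat C}-1}\log\frac n{\hat C}\right]. \tag{6}$$

*In particular,*

$$|\tilde H-\hat H|\le2(1+L)\big\{\hat G(L/2)+n^{-1/2}\big\}. \tag{7}$$

### 3.2 Plug-in Bias Under Dependence

With $D$ denoting Kullback–Leibler divergence,

$$\hat H-H=\frac1n\sum_{i=1}^n(\ell_i-H)-D(\hat P\|P). \tag{8}$$

The first term is an ordinary centered average, and the difficulty lies in the second. For i.i.d. data, a standard use of Jensen's inequality bounds its mean by $\sum_xp_x\log(1+1/(np_x))$. Under mixing, one could bound the variance of each $\hat p_x$ separately. That multiplies $\alpha$ by a factor growing with the number of words, which is too costly when $\alpha$ decays logarithmically. The next bound has no such factor.

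**Proposition 2.** *For all integers $1\le k\le n$,*

$$H-\mathbb E\hat H=\mathbb ED(\hat P\|P)\le K\left\{\sum_xp_x\log\Big(1+\frac k{np_x}\Big)+\alpha(k)\log\frac{2n}k\right\}. \tag{9}$$

The proof merges subsamples in pairs along a binary tree. The interaction at each merge is exactly an inner product in a Hilbert space. A dimension-free covariance inequality then shows that each level of the tree costs only $O(\alpha(k))$.

### 3.3 Convergence Rates

The two propositions give a finite-sample bound that needs no moment assumption beyond $H<\infty$.

**Theorem 1.** *For every integer $k\ge1$ and every $t$ with $1\le t\le\frac12\log(n/k)$,*

$$\mathbb E|\tilde H-H|\le K\{\tau(t)+t\,\alpha(k)+te^{-t}\}. \tag{10}$$

Our main result is that this bound yields the optimal rate for every mixing rate. Let $q>1$ and $M\ge1$, and let $a:\{1,2,\dots\}\to[0,1]$ be any non-increasing sequence. Let $\mathcal S=\mathcal S(q,M,a)$ be the class of stationary sequences with

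$$\sum_xp_x|\log p_x|^q\le M\qquad\text{and}\qquad\alpha(k)\le a(k)\ \text{ for all }k\ge1.$$

Define

$$\rho_n:=1\wedge\min_{1\le k\le n}\left\{a(k)+\frac M{\log^q(en/k)}\right\},\qquad r_n:=M^{1/q}\rho_n^{\,1-1/q}. \tag{11}$$

**Theorem 2.**

*(a) For every $n\ge1$,*

$$c_q\,r_n\le\inf_{\check H}\sup_{\mathcal S}\mathbb E|\check H-H|\le\sup_{\mathcal S}\mathbb E|\tilde H-H|\le K_q\,r_n, \tag{12}$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

*(b) If $a(k)\to0$, then $\mathbb E|\tilde H-H|=o(r_n)$ for each fixed member of $\mathcal S$.*

*(c) Suppose that $\delta_n>0$ and $\liminf\delta_n/r_n=0$. For any sequence of estimators $\check H_n$ there is a fixed member of $\mathcal S$ for which $\check H_n-H$ is not $O_P(\delta_n)$.*

The constants in (12) do not depend on $n$, $M$ or $a$, and $\tilde H$ uses no knowledge of $q$, $M$ or $a$. The case $a\equiv0$ gives the known i.i.d. order in (4). If $a(k)=1\{k<k_0\}$ with $k_0\le n$, the sample size is effectively reduced to $n/k_0$. If $a(k)=(\log ek)^{-b}$ with $b>0$, then for fixed $M$

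$$r_n\asymp(\log n)^{-\min(b,q)(1-1/q)}.$$

Thus the i.i.d. rate survives exactly down to $b=q$. The threshold requires no regularity of $a$.

**Corollary.** *Consider the stationary sequences with $\mathbb E\ell_1^q<\infty$ and $\alpha\le a$. If $a(k)=O(1/\log^qk)$, then each of them satisfies*

$$\mathbb E|\tilde H-H|=o\big((\log n)^{1-q}\big).$$

*Otherwise, no estimator has error $O_P((\log n)^{1-q})$ for all of them.*

*Proof.* In the first case, choose $M\ge\max(1,\mathbb E\ell_1^q)$. Taking $k=\lfloor\sqrt n\rfloor$ in (11) gives $r_n=O(L^{1-q})$, and part (b) applies. In the second case, $\rho_n\ge a(n)$ gives $\liminf L^{1-q}/r_n=0$, and part (c) applies. ∎

With $q=2$ and $a\equiv0$ this already implies the main theorem of [14]. Almost sure convergence has a slightly different threshold.

**Theorem 3.** *Consider the same sequences as in the Corollary. If*

$$\sum_{k\ge2}\frac{a(k)(\log k)^{q-1}}k<\infty, \tag{13}$$

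*then each of them satisfies $\tilde H-H=o((\log n)^{1-q})$ almost surely. If the series diverges, then for one of them even $\tilde H-H=O((\log n)^{1-q})$ fails with positive probability.*

It remains to ask what is really required of $P$.

**Theorem 4.** *Let $1<q<e$ and suppose that $\alpha(k)=O(1/\log^qk)$. The following are equivalent:*

*(i) $G(t)=O(t^{-q})$ as $t\to\infty$;*

*(ii) $\mathbb E|\tilde H-H|=O((\log n)^{1-q})$;*

*(iii) $\tilde H-H=O_P((\log n)^{1-q})$.*

For $q=2$, and in particular for i.i.d. data, the rate $O_P(1/\log n)$ therefore holds if and only if the words of probability below $\epsilon$ have total mass $O(1/\log^2(1/\epsilon))$. The distribution $p_x\propto1/(x\log^3x)$, $x\ge2$, meets this condition although its entropy variance is infinite. The restriction $q<e$ comes from the weight $1/(1-e^{-1})$ that (2) asymptotically gives to a word seen once.

## 4 Conclusions

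The coverage adjusted estimator was derived for independent sampling, but over the classes $\mathcal S$ it is rate-optimal under every strong mixing bound. Modeling the dependence can improve its worst-case risk by at most a factor depending on $q$. The hardest sequences are those in which rare words arrive in long bursts, so that a long recording contains few independent looks at them.

We have not tried to optimize constants. The upper bounds hold for the plug-in as well, so they do not explain the small-sample advantage of $\tilde H$ reported in [14]. The converses in Theorem 2 and the Corollary cover all estimators, while those in Theorems 3 and 4 concern $\tilde H$. We make no claim about the necessity of (i) in Theorem 4 when $q\ge e$.

## A Proofs

We begin with two standard facts about mixing. Up to the constant, the Hilbert space inequality below is due to Dehling and Philipp [6].

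**Lemma 1.** *Let $U$ be measurable with respect to $\sigma(X_i,i\le j)$, and $V$ with respect to $\sigma(X_i,i\ge j+k)$. If both take values in $[0,1]$, then $|\mathrm{Cov}(U,V)|\le\alpha(k)$. If both take values in a real separable Hilbert space, with $\|U\|\le u$ and $\|V\|\le v$, then*

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le8uv\,\alpha(k). \tag{14}$$

*Proof.* For the first claim write $U=\int_0^11\{U>y\}\,dy$, and likewise for $V$.

For the second, by scaling and approximation we may assume that $u=v=1$ and that $U,V$ take finitely many values $u_i,v_l$. The left side of (14) is then $|\sum c_{il}\langle u_i,v_l\rangle|$, where $c_{il}=\mathrm{Cov}(1\{U=u_i\},1\{V=v_l\})$. The first claim gives $|\sum c_{il}y_iz_l|\le4\alpha(k)$ for all $y_i,z_l\in[-1,1]$. Grothendieck's inequality says that replacing such scalars by vectors in the unit ball of a real Hilbert space increases the maximum by at most a universal factor. That factor is less than 2 [11]. ∎

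The next proof uses the usual mixingale decomposition; see for example [1].

**Lemma 2.** *If $0\le f\le b$ and $1\le k\le n$, then*

$$\mathbb E\Big|\frac1n\sum_{i=1}^nf(X_i)-\mathbb Ef(X_1)\Big|\le2b\,\alpha(k)+b\sqrt{k/n}.$$

*Proof.* Let $R_i=\mathbb E[f(X_i)\mid X_j,\,j\le i-k]-\mathbb Ef(X_1)$. By Lemma 1,

$$\mathbb E|R_i|=2\,\mathrm{Cov}(1\{R_i>0\},f(X_i))\le2b\,\alpha(k).$$

The variables $f(X_i)-\mathbb Ef(X_1)-R_i$ have second moments at most $b^2/4$ and are orthogonal at lags $k$ or more. Their sum over $1\le i\le n$ therefore has second moment at most $nkb^2$. ∎

**Proof of Proposition 1.** Write $y/(1-(1-y)^n)=y+w(y)$ for $0<y\le1$. Since $(1-y)^n\le e^{-ny}$, we have $0\le w(y)\le y/(e^{ny}-1)$. By (2),

$$\tilde H-\hat H=-(1-\hat C)\hat H+\hat C\log\frac1{\hat C}+\sum_{x:n_x>0}w(\tilde p_x)\log\frac1{\tilde p_x}.$$

The lower bound in (6) follows from $1-\hat C\le d$ and $\hat H\le L$.

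For the upper bound, first note that $\hat C\log(1/\hat C)\le1-\hat C\le d$. Next, $n\tilde p_x\ge\hat C$ for observed words, and $z/(e^z-1)$ is decreasing. So each of the $nd$ summands is at most $n^{-1}\hat C(e^{\hat C}-1)^{-1}\log(n/\hat C)$.

By (3), the bracket in (6) is at most $1+\log(n(n+1))\le2(1+L)$. Now (5) with $s=L/2$ gives (7). ∎

**Proof of Proposition 2.** The equality follows from (8). Split $\{1,\dots,n\}$ into residue classes modulo $k$. By convexity of $D$, it is enough to bound $\mathbb ED(\mu\|P)$, where $\mu$ is the empirical distribution of one class. Call its observations $Y_1,\dots,Y_m$, in time order. They are spaced $k$ apart, and $n/(2k)\le m\le\lceil n/k\rceil$.

For $z\ge-1$ let

$$\phi(z):=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-v}{1+vz}\,dv. \tag{15}$$

The ratio $\phi(z)/z^2$ is decreasing, with value 1 at $-1$ and limit $1/2$ at 0. Hence $0\le\phi(z)\le z^2$ and $\phi(z)\le8\phi(z/2)$. Also $\phi(z)\le z\log(1+z)$.

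For an interval $I$ of positive integers define

$$Z_I(x):=\frac1{2m}\sum_{i\in I,\ i\le m}\Big(\frac{1\{Y_i=x\}}{p_x}-1\Big),\qquad\delta_I:=\frac{|I\cap[1,m]|}{2m},$$

and let $\Phi(Z):=\sum_xp_x\phi(Z(x))$. Then

$$\mathbb EZ_I(x)=0,\qquad Z_I(x)\ge-\delta_I,\qquad\sum_xp_x|Z_I(x)|\le2\delta_I.$$

Let $s=\lceil\log_2m\rceil$. For $0\le j\le s$, partition $[1,2^s]$ into consecutive intervals of length $2^j$, and let $F_j$ be the sum of $\mathbb E\Phi(Z_I)$ over these intervals. Since $D(\mu\|P)=\Phi(2Z_{[1,2^s]})$,

$$\mathbb ED(\mu\|P)\le8F_s. \tag{16}$$

We first bound $F_0$. The variable $Z_{\{1\}}(x)$ equals $(1-p_x)/(2mp_x)$ with probability $p_x$, and $-1/(2m)$ otherwise. The bounds on $\phi$ give

$$F_0\le\frac12\sum_xp_x\log\Big(1+\frac1{2mp_x}\Big)+\frac1{4m}\le\frac32\sum_xp_x\log\Big(1+\frac k{np_x}\Big), \tag{17}$$

where we used $1/(4m)\le\log(1+1/(2m))$ and $1/(2m)\le k/n$. This is finite because $H<\infty$.

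To pass from $F_j$ to $F_{j+1}$, put $g_w(z)=\int_0^ze^{-wu}\,du$. For $y,z\ge-1/2$,

$$\Gamma(y,z):=\phi(y+z)-\phi(y)-\phi(z)=\int_0^y\!\!\int_0^z\frac{dv\,du}{1+u+v}=\int_0^\infty g_w(y)g_w(z)e^{-w}\,dw. \tag{18}$$

On the diagonal,

$$\Gamma(z,z)\le\int_0^{|z|}\!\!\int_0^{|z|}\frac{dv\,du}{u+v}=2|z|\log2\le2|z|.$$

This is immediate for $z\ge0$. For $z<0$ it follows from $1-u-v\ge(|z|-u)+(|z|-v)$.

Regard $V_I(x,w):=g_w(Z_I(x))$ as a random element of $L^2(P\otimes e^{-w}dw)$. We have shown that $\|V_I\|^2\le4\delta_I$ and that, for adjacent intervals $I$ and $J$,

$$\Phi(Z_{I\cup J})=\Phi(Z_I)+\Phi(Z_J)+\langle V_I,V_J\rangle. \tag{19}$$

Let $Z_J'$ be a copy of $Z_J$ independent of $Z_I$. Fix $x$ and write $y=Z_I(x)$, $z=Z'_J(x)$. For $v\in[0,1]$ we have $1+vy+z\ge1-\delta_I-\delta_J\ge1/2$, and so $(1+vy)/(1+vy+z)\le1+2\delta_J$. Taylor's formula and (15) give

$$\phi(y+z)-\phi(z)-y\phi'(z)=y^2\int_0^1\frac{1-v}{1+vy+z}\,dv\le(1+2\delta_J)\phi(y).$$

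For fixed $x$ all these variables are bounded, and $\mathbb E[y\phi'(z)]=0$ by independence. Thus $\mathbb E\Gamma(y,z)\le2\delta_J\mathbb E\phi(y)$. Summing against $p_x$ yields

$$\langle\mathbb EV_I,\mathbb EV_J\rangle\le2\delta_J\,\mathbb E\Phi(Z_I). \tag{20}$$

If $I$ and $J$ have length $2^j$, then $\delta_I,\delta_J\le2^j/(2m)$. The observations that determine $V_I$ and $V_J$ are separated by a lag of at least $k$. Therefore (14), (19) and (20) give

$$\mathbb E\Phi(Z_{I\cup J})\le\Big(1+\frac{2^j}m\Big)\big\{\mathbb E\Phi(Z_I)+\mathbb E\Phi(Z_J)\big\}+8\alpha(k)\frac{2^{j+1}}m.$$

Sum over the $2^{s-j-1}$ pairs at level $j$ and use $2^s\le2m$. This gives

$$F_{j+1}\le(1+2^j/m)F_j+16\alpha(k).$$

Because $\prod_{j<s}(1+2^j/m)\le e^2$, we get $F_s\le e^2\{F_0+16s\,\alpha(k)\}$. Finally $s\le\log_2(2n/k)$, so (16) and (17) prove (9). ∎

**Proof of Theorem 1.** For a finite interval $I$ of times, with empirical distribution $\hat P_I$, let

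$$S(I):=\Big|\sum_{i\in I}(\ell_i-H)\Big|+|I|\,D(\hat P_I\|P).$$

By (8), $|\hat H-H|\le S([1,n])/n$. We claim that

$$\mathbb ES([1,n])/n\le K\{\tau(t)+t\,\alpha(k)+te^{-t}\}. \tag{21}$$

Since $\alpha$ is non-increasing, we may increase $k$ to $\lfloor ne^{-2t}\rfloor$. Then $\frac12e^{-2t}\le k/n\le e^{-2t}$. Lemma 2 with $f=\ell\,1\{\ell\le t\}$ gives

$$\mathbb E\Big|\frac1n\sum_{i=1}^n(\ell_i-H)\Big|\le2\tau(t)+2t\,\alpha(k)+te^{-t}.$$

In (9), the logarithm in the sum is at most $\log(1+e^{\ell(x)-2t})$. This is at most $e^{-t}$ when $\ell(x)\le t$, and at most $\ell(x)$ when $\ell(x)>t\ge1$. Moreover $\log(2n/k)\le4t$. This proves (21).

Since $L\ge2t\ge2$, inequality (7) gives

$$\mathbb E|\tilde H-\hat H|\le3L\,G(L/2)+2(1+L)e^{-L/2}\le6\tau(t)+6te^{-t}.$$

Adding this to (21) completes the proof. ∎

The converses use sequences built from bursts. Rare states with long holding times are a classical source of sharpness examples under mixing [7]. The version below can be fitted under an arbitrary bound $a$.

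Take positive integers $T_j$ and numbers $\theta_j\ge0$ with $\sum_j\theta_j\le1/2$, where $j$ ranges over a set of positive integers. Let $\xi_i$, $i\in\mathbb Z$, be i.i.d. with $\mathbb P(\xi_i=j)=\theta_j/T_j$ and $\xi_i=0$ otherwise. Let $U_i$ be i.i.d. uniform on $(0,1)$ and independent of $\xi$. If $\xi_s=j\ge1$, we say that a *burst of type $j$* is born at $s$ and is alive at times $s,\dots,s+T_j-1$. The expected number of type $j$ bursts alive at a given time is $\theta_j$.

**Lemma 3.** *Suppose that $X_i$ is a fixed function of $U_i$ and of the pairs $(\xi_s,U_s)$ belonging to the bursts alive at $i$. Then $(X_i)$ is stationary and*

$$\alpha(k)\le\sum_{j:T_j>k}\theta_j.$$

*Proof.* Stationarity is clear. Define $(X_i^*)_{i\ge k}$ by deleting all bursts born at times $s\le0$. This sequence is independent of $(X_i)_{i\le0}$. It equals $(X_i)_{i\ge k}$ unless a deleted burst is alive at time $k$, which has probability at most $\sum_{T_j>k}\theta_j$. For a past event $A$, and a future event $B$ with counterpart $B^*$,

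$$|\mathrm{Cov}(1_A,1_B)|=\big|\mathbb E[(1_A-\mathbb P(A))(1_B-1_{B^*})]\big|\le\mathbb P(B\triangle B^*).$$

The bound follows. ∎

**Proof of Theorem 2.** Put $u_n=(M/\rho_n)^{1/q}\ge1$, so that $r_n=u_n\rho_n=Mu_n^{1-q}$.

*Upper bounds.* From (7), Markov's inequality and $\mathbb E\hat H\le H$, we always have

$$\mathbb E|\tilde H-H|\le5+6H\le11M^{1/q}.$$

This is at most $K_qr_n$ if $\rho_n=1$. The same holds if $u_n<4$, because then $\rho_n>4^{-q}$.

Otherwise, the minimizing $k$ in (11) satisfies $a(k)\le\rho_n$ and $\log(n/k)\ge u_n-1\ge u_n/2$. Theorem 1 then applies for $1\le t\le u_n/4$ and gives

$$\mathbb E|\tilde H-H|\le K\big\{t^{1-q}\,\mathbb E[\ell_1^q1\{\ell_1>t\}]+t\rho_n+te^{-t}\big\}. \tag{22}$$

The choice $t=u_n/4$ proves the upper bound in (a).

If $a(k)\to0$, then $\rho_n\to0$ and $u_n\to\infty$. For a fixed sequence, take $t=\epsilon u_n$ in (22) with $0<\epsilon\le1/4$. This gives $\limsup r_n^{-1}\mathbb E|\tilde H-H|\le K\epsilon$, which proves (b).

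*Construction for the lower bounds.* We combine bursts with the familiar comparison between a uniform distribution and its restriction to a random subset. Randomizing at infinitely many scales to obtain one fixed bad distribution follows the approach of [2].

Let $\psi(\epsilon)=2\epsilon\{12+q+\log(2/\epsilon)\}^q$, which tends to 0 as $\epsilon\downarrow0$. Take finitely or infinitely many $\epsilon_j\in(0,1)$ with $\sum_j\psi(\epsilon_j)\le1$. Then $\sum_j\epsilon_j\le1/2$. Given any sample sizes $n_j$, set

$$\theta_j=\epsilon_j\rho_{n_j},\qquad N_j=\lceil e^{5u_{n_j}}\rceil,\qquad T_j=\min\{k\ge1:\log(en_j/k)\le2u_{n_j}\}.$$

Note that $T_j\le n_j$ and $n_j/T_j\le e^{2u_{n_j}}$.

Let $A_j\subseteq\{1,\dots,N_j^2\}$ have size $N_j$ or $N_j^2$. Give each type $j$ burst an independent label, uniform on $A_j$ and generated from its $U_s$. If exactly one burst is alive at $i$, let $X_i$ be the pair consisting of its type and label. Otherwise let $X_i=0$.

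We check that this sequence belongs to $\mathcal S$. If $k<T_j$, then $M/\log^q(en_j/k)\le\rho_{n_j}/2$, so (11) forces $a(k)\ge\rho_{n_j}/2$. Lemma 3 gives

$$\alpha(k)\le2a(k)\sum_j\epsilon_j\le a(k).$$

Let $w_j$ be the probability that $X_0$ has type $j$. It does not depend on the label sets. Given that a particular burst is alive at 0, another is alive with probability at most $1/2$. Hence $\theta_j/2\le w_j\le\theta_j$. Each word of type $j$ in the support has probability $w_j/|A_j|$. Since $\log|A_j|\le12u_{n_j}$ and $\log(1/\rho_{n_j})\le qu_{n_j}$,

$$w_j\log^q(|A_j|/w_j)\le\epsilon_j\rho_{n_j}u_{n_j}^q\{12+q+\log(2/\epsilon_j)\}^q=M\psi(\epsilon_j)/2.$$

The word 0 has probability $w_0\ge1/2$, and $w_0\log^q(1/w_0)\le1-w_0\le1/2$. Thus $\mathbb E\ell_1^q\le M$. The entropy is

$$H=-\sum_{j\ge0}w_j\log w_j+\sum_{j\ge1}w_j\log|A_j|. \tag{23}$$

*Testing.* Now choose the $A_j$ independently at random. With probability $1/2$, let $A_j$ be all of $\{1,\dots,N_j^2\}$. Otherwise let it be a uniformly chosen subset of size $N_j$. Fix $j$ and condition on the other sets. By (23), the two possible entropies differ by

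$$w_j\log N_j\ge\tfrac52\epsilon_jr_{n_j}.$$

The sample $X_1,\dots,X_{n_j}$ depends on $A_j$ only through the labels of the type $j$ bursts born in $(1-T_j,n_j]$. Their number $R$ is binomial, with $\mathbb ER\le2n_j\theta_j/T_j\le e^{2u_{n_j}}$.

Condition on $\xi$ and on either value of $|A_j|$. These $R$ labels contain a repetition with probability at most $\binom R2/N_j$. Given no repetition, they are by symmetry uniform over the $R$-tuples of distinct elements of $\{1,\dots,N_j^2\}$. The total variation distance between the two laws of the sample is therefore at most

$$\frac{\mathbb E\binom R2}{N_j}\le\frac{(\mathbb ER)^2}{2N_j}\le\frac{e^{-u_{n_j}}}2<\frac13.$$

No estimate lies within $\epsilon_jr_{n_j}$ of both entropies. By Le Cam's two-point argument, every estimator satisfies

$$\mathbb E_A\,\mathbb P\big(|\check H_{n_j}-H|\ge\epsilon_jr_{n_j}\ \big|\ A\big)\ge\tfrac12\big(1-\tfrac13\big)=\tfrac13, \tag{24}$$

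where $A$ denotes the collection of all label sets.

For the lower bound in (a), use a single type, with $n_1=n$ and $\epsilon_1$ depending only on $q$.

For (c), fix an infinite sequence $(\epsilon_j)$ and choose $n_j\uparrow\infty$ with $\epsilon_jr_{n_j}\ge j\delta_{n_j}$. If the error were $O_P(\delta_n)$ for every $A$, the conditional probability in (24) would tend to 0 for every $A$. Bounded convergence would then contradict (24). ∎

**Proof of Theorem 3.** We first record that if $\alpha(k)\to0$ and $\mathbb E\ell_1^q<\infty$, then

$$\tilde H-\hat H=o(L^{1-q})\quad\text{almost surely}. \tag{25}$$

Indeed, such a sequence is ergodic. For each fixed $b$ and all large $n$,

$$(L/2)^q\hat G(L/2)\le\frac1n\sum_{i=1}^n\ell_i^q1\{\ell_i>b\}.$$

Apply the ergodic theorem, let $b\to\infty$, and use (7).

Put $k_j=2^{2^j}$ for $j\ge2$. The sum of $(\log k)^{q-1}/k$ over $k_j<k\le k_{j+1}$ is of exact order $2^{jq}$. Since $a$ is monotone, (13) is equivalent to

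$$\sum_j2^{jq}a(k_j)<\infty. \tag{26}$$

*Sufficiency.* Assume (26), so that $a(k)\to0$ and (25) applies. Let $m_j=k_j^2$, $t_j=\frac12\log k_j$ and $e_j=\mathbb ES([1,m_j])/m_j$. By (21),

$$e_j\le K\{\tau(t_j)+t_ja(k_j)+t_je^{-t_j}\}.$$

The $t_j$ double at each step, so $\sum_jt_j^{q-1}\tau(t_j)\le K_q\mathbb E\ell_1^q$. With (26), this gives $\sum_jt_j^{q-1}e_j<\infty$. Define

$$W_j:=\sup_{r\ge1}\frac1{rm_j}\sum_{i=0}^{r-1}S\big((im_j,(i+1)m_j]\big).$$

The summands form a non-negative stationary sequence, so the maximal ergodic inequality gives $\mathbb P(W_j>y)\le e_j/y$. By the Borel–Cantelli lemma, $t_j^{q-1}W_j\to0$ almost surely.

By the triangle inequality and convexity of $D$, the function $S$ is subadditive over adjacent intervals. Also $S(\{i\})\le2\ell_i+H$. For $m_j^2\le n<m_{j+1}^2$, cut $[1,n]$ into blocks of length $m_j$ and at most $\sqrt n$ remaining points. Hölder's inequality gives

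$$|\hat H-H|\le W_j+n^{-(1-1/q)/2}\Big\{\frac1n\sum_{i=1}^n(2\ell_i+H)^q\Big\}^{1/q}.$$

The average in braces is almost surely bounded, and $L\le16t_j$. So $\hat H-H=o(L^{1-q})$ almost surely, and (25) transfers this to $\tilde H$.

*Necessity.* Suppose that (26) fails. An almost sure $O$ bound implies the corresponding $O_P$ bound. By the Corollary we may therefore assume $a(k)=O(1/\log^qk)$. Set

$$\theta_j=a(k_j)-a(k_{j+1}),\qquad b_j=2^{jq}\theta_j,\qquad B_j=1+\sum_{i\le j}b_i.$$

The $b_j$ are bounded. Their sum is infinite, because $\sum_j2^{jq}a(k_j)\le2\sum_jb_j$. Hence $B_j\to\infty$, $B_j=O(j)$ and $B_{j+1}/B_j\to1$. Fix $\gamma\in(1/q,1)$. The Abel–Dini theorem gives

$$\sum_jb_j/B_j=\infty,\qquad\sum_jb_j/B_j^{\gamma q}<\infty. \tag{27}$$

Define

$$T_j=k_j,\qquad N_j=\lceil\exp(2^jB_j^{-\gamma})\rceil,\qquad n_j=\lceil k_j2^{jq}/B_j\rceil.$$

Use only types $j\ge j_0$. Choose $j_0$ so large that, on this range, $\sum\theta_j\le1/2$, the $N_j$ increase, $N_j\le k_j\le n_j$, and $2n_j\le n_{j+1}$.

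Let $X_i=0$ if no burst is alive at $i$. Otherwise let $X_i=(j,\lceil N_jU_i\rceil)$, where $j$ is the largest type alive. Lemma 3 and telescoping give $\alpha\le a$. Type $j$ has probability $w_j\le\theta_j=O(2^{-jq})$, so by (27)

$$\sum_jw_j\log^q(N_j/w_j)\le K_q\sum_j\big(\theta_j\log^qN_j+\theta_j^{1/2}\big)<\infty.$$

Thus $\mathbb E\ell_1^q<\infty$.

Let $E_j$ be the event that a type $j$ burst is born in $(n_j,2n_j]$. These events are independent, and $\mathbb P(E_j)\ge1-\exp(-b_j/B_j)$. By (27), almost surely infinitely many occur. On $E_j$, let $\nu+1$ be the first such birth time, and let $\mu$ be the empirical distribution of $X_{\nu+1},\dots,X_{\nu+k_j}$.

Given $\xi$, any two of these $k_j$ words coincide with probability at most $1/N_j$. So the conditional mean of $\sum_x\mu_x^2$ is at most $2/N_j$. Since $\sum_jN_j^{-1/2}<\infty$, Markov's inequality and Borel–Cantelli show that, almost surely, $\sum_x\mu_x^2\le N_j^{-1/2}$ for all large $j$ for which $E_j$ occurs. The entropy of $\mu$ is then at least $-\log\sum_x\mu_x^2\ge\frac12\log N_j$.

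Write $\hat H_n$ for the plug-in at sample size $n$. For these $j$, concavity of entropy gives

$$\hat H_{\nu+k_j}-\hat H_\nu\ge\frac{k_j}{\nu+k_j}\Big(\frac12\log N_j-\hat H_\nu\Big). \tag{28}$$

Suppose that $\hat H_n-H=O(L^{1-q})$ on such a sample path. Since $\nu\ge k_j$, the left side of (28) is $O(2^{-j(q-1)})$. Since $\hat H_\nu$ is bounded and $\nu+k_j\le3n_j$, the right side is eventually at least a positive constant times $B_j^{1-\gamma}2^{-j(q-1)}$. This contradicts $B_j\to\infty$. So the $O(L^{1-q})$ bound fails almost surely for $\hat H$, and by (25) also for $\tilde H$. ∎

**Proof of Theorem 4.** Under (i), $\tau(t)=tG(t)+\int_t^\infty G(v)\,dv=O(t^{1-q})$. Theorem 1 with $k=\lfloor\sqrt n\rfloor$ and $t=L/4$ gives (ii). Markov's inequality shows that (ii) implies (iii).

Assume (iii). Choose $\gamma$ with $q-1<\gamma<e-1$, and then $\lambda>1$ with

$$\lambda\frac e{e-1}<1+\frac1\gamma. \tag{29}$$

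Let $s\to\infty$ through real values and take $n=\lceil e^{\lambda s}\rceil$, so that $L/s\to\lambda$.

For observed words with $\ell(x)>s$ we use $\log(1/\hat p_x)\le L$. Summing over the other observed words,

$$\sum\hat p_x\log(p_x/\hat p_x)\le\sum(p_x-\hat p_x)\le\hat G(s).$$

Together these give

$$\hat H\le\frac1n\sum_{i=1}^n\ell_i1\{\ell_i\le s\}+(L+1)\hat G(s). \tag{30}$$

By (5), $\hat C\to1$ in probability, so the bracket in (6) equals $L\{1/(e-1)+o_P(1)\}$. Define

$$f_s:=\ell\,1\{\ell\le s\}+(1+1/\gamma)\,s\,1\{\ell>s\}.$$

By (5), (6), (29) and (30), with probability tending to 1,

$$\tilde H\le\frac1n\sum_{i=1}^nf_s(X_i)+Le^{(1-\lambda)s}. \tag{31}$$

Lemma 2 with $k=\lfloor\sqrt n\rfloor$ shows that the average in (31) is $\mathbb Ef_s(X_1)+O_P(s^{1-q})$. By (iii), the left side is $H+O_P(s^{1-q})$. The quantity $H-\mathbb Ef_s(X_1)$ is not random, so it is at most $\kappa s^{1-q}$ for some finite $\kappa$ and all large $s$. With $\Lambda(s):=\int_s^\infty G(v)\,dv$, this reads

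$$\Lambda(s)-\frac s\gamma G(s)\le\kappa s^{1-q}.$$

The function $\Lambda$ is absolutely continuous, with $\Lambda'=-G$ almost everywhere. Hence $(s^\gamma\Lambda(s))'\le\gamma\kappa s^{\gamma-q}$ for almost all large $s$. Since $\gamma-q>-1$, integration gives $\Lambda(s)=O(s^{1-q})$. Finally $G(2s)\le\Lambda(s)/s=O(s^{-q})$, which is (i). ∎

## References

[1] D. W. K. Andrews. Laws of large numbers for dependent non-identically distributed random variables. *Econometric Theory*, 4:458–467, 1988.

[2] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, 19:163–193, 2001.

[3] A. Chao and T.-J. Shen. Nonparametric estimation of Shannon's index of diversity when there are unseen species in sample. *Environmental and Ecological Statistics*, 10:429–443, 2003.

[4] D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2105.07408.

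[5] Ł. Dębowski. Consistency of the plug-in estimator of the entropy rate for ergodic processes. arXiv:1601.06014, 2016.

[6] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, 10:689–701, 1982.

[7] P. Doukhan, P. Massart, and E. Rio. The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 30:63–82, 1994.

[8] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu. Entropy rate estimation for Markov chains with large state space. arXiv:1802.07889, 2018.

[9] T. Hashino and K. Tsukuda. Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721, 2026.

[10] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885, 2015.

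[11] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[12] M. Nakul, V. Muthukumar, and A. Pananjady. Estimating stationary mass, frequency by frequency. arXiv:2503.12808, 2025.

[13] J. O. Santana and R. F. Ferreira. Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory. arXiv:2609.32713, 2026.

[14] V. Q. Vu, B. Yu, and R. E. Kass. Coverage-adjusted entropy estimation. *Statistics in Medicine*, 26:4039–4060, 2007.

[15] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

[16] A. J. Wyner and D. Foster. On the lower limits of entropy estimation. Manuscript, 2003.
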